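# Three Capacitated Arcs Suffice for the Worst Case of Shortest Augmenting Path Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms of Edmonds–Karp and Dinic and the two distance-directed algorithms of Orlin and Ahuja make the same $O(nm)$ augmentations on a network with $n$ nodes and $m$ arcs. The classical networks attaining this bound have $\Theta(m)$ arcs of finite capacity. We determine how many such arcs are needed. With two, every shortest augmenting path algorithm stops after at most three augmentations. With three, and with adjacency lists sorted by node number, the four algorithms can need $\Omega(nm)$ augmentations and $\Omega(n^2m)$ time, at every density and under every numbering. The same bounds hold for suitably numbered uncapacitated transportation networks. We also give networks with twelve capacitated arcs on which the scaling algorithm of Orlin and Ahuja (1987), with sorted lists, takes $\Omega(n^2m)$ time although its stated bound is $O(nm)$. Rounding the augmentations restores that bound. Finally, if $p$ arcs are capacitated, randomly ordered lists give $O(np+n^2\log n)$ augmentations with high probability, while every tie-breaking rule can need $\Omega(n^2)$ even for $p=3$.

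## 1. Introduction

This paper studies shortest augmenting path algorithms on maximum flow networks in which most arcs have infinite capacity. Such networks arise in transportation feasibility problems, closure problems and flows with node capacities.

Edmonds and Karp (1972) and Dinic (1970) proved that $O(nm)$ augmentations along shortest paths yield a maximum flow. Orlin and Ahuja (1987) implemented the method with distance labels, obtaining two $O(n^2m)$ algorithms, **DD1** and **DD2**. They showed that all four algorithms select the same paths once the order of the adjacency lists is fixed. They also considered networks with only $p$ capacitated arcs and largest finite capacity $U$. Their Theorem 5 states that a scaling version of DD1 or DD2 then runs in $O(nm\log_\beta U)$ time, where $\beta=\lceil m/p\rceil\ge2$.

The parameter $p$ has since been useful for other methods. Orlin (2013) exploited it, and Dadush, Orlin, Sidford and Végh (2025) obtained a randomized strongly polynomial bound of $\tilde O(n^{\omega-1}(n+p))$, where $\omega$ is the matrix multiplication exponent. Our lower bounds concern shortest augmenting paths only. The problem itself can be solved in almost linear time for polynomially bounded capacities (Chen et al. 2022).

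Zadeh (1972) constructed networks requiring $\Omega(n^3)$ shortest augmentations, and Zadeh (1973) showed that tie-breaking cannot avoid this. Galil (1981) gave worst case networks of every density. These constructions repeatedly saturate $\Theta(m)$ capacitated arcs. For $p=O(n)$, the best earlier lower bound known to us is the $\Omega(n^2)$ given by sparse examples. One might therefore expect the true bound to be $O(n(n+p))$.

We show that it is $\Theta(nm)$ already for $p=3$, although it is at most three for $p=2$. The reason is that flow on an uncapacitated arc creates a finite residual capacity in the opposite direction. Our networks make the algorithm build the capacities on which it later performs badly. The same effect invalidates Theorem 5 of Orlin and Ahuja for the algorithm as they specify it. All references to their work are to the 1987 working paper.

Section 2 fixes notation, and Section 3 treats two capacitated arcs. Section 4 gives a bad network with $O(n)$ capacitated arcs. Section 5 develops a way to replace capacities by flows, which Section 6 uses to reduce the number to three. Sections 7 and 8 treat the scaling algorithm and transportation networks. Section 9 shows that shuffling the adjacency lists is, for $3\le p=O(n)$, within a logarithmic factor of the best tie-breaking rule in the worst case.

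## 2. Notation

A network has a source $s$, a sink $t$, and arcs whose capacities are positive integers or $\infty$. An arc is **capacitated** if its capacity is finite. Input networks have no parallel arcs and have finite maximum flow value. Adjacency lists also contain the reverse arcs needed for the residual network. Reverse arcs of capacity zero are not counted in $p$.

A **run** starts from the zero flow and repeatedly augments along a shortest residual $s$–$t$ path, by the full capacity of that path, until none remains. A **phase** consists of the augmentations of one length. In the **lexicographic run**, each path leaves each node by the first listed arc that lies on a shortest residual path to $t$. The lists are **sorted** if they are ordered by the number of the head node. We use two known facts.

**F1** (Edmonds and Karp 1972). During a run, residual distances from $s$ and residual distances to $t$ never decrease.

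**F2** (Orlin and Ahuja 1987, Sections 3–5). The Edmonds–Karp algorithm, Dinic's algorithm with depth first search, DD1, and DD2 started from the tree of first admissible arcs all perform the lexicographic run. If this run has $K$ augmentations, their analysis bounds the time of DD1 by $O(nm+nK)$.

In our constructions, arcs have positive integer **lengths**. An arc of length $\ell$ stands for a directed path of $\ell$ arcs, one of which inherits the capacity while the others are uncapacitated. We write $|G|$ for the number of nodes after this expansion. Every simple path thus has length less than $|G|$.

Unless stated otherwise, **arcs are uncapacitated, and every capacitated arc has length 3**. Parallel and antiparallel arcs always have length at least 2, so expanded networks contain neither. A **bundle** is a set of parallel arcs of equal finite capacity. In the networks we construct, no arc enters the source or leaves the sink.

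## 3. Networks with Two Capacitated Arcs

**Theorem 1.** If $p\le2$ and the maximum flow value is finite, every run has at most three augmentations.

**Proof.** Suppose an augmenting path $P$ uses $(i,j)$ and a later one uses $(j,i)$. By F1, the distance from $s$ to $i$ and the distance from $j$ to $t$ have both increased in between. So at the later time $P$ has two saturated arcs, one before $i$ and one after $j$. In particular, if all but one arc of $P$ are uncapacitated, no arc of $P$ is ever reversed.

Suppose the first path $P_1$ contains just one capacitated arc. It saturates that arc and is never reversed. A second path must therefore consist of uncapacitated arcs and the other capacitated arc. It saturates that arc and is never reversed either. A third path would be entirely uncapacitated, which is impossible.

Now suppose $P_1$ contains both capacitated arcs, with capacities $a\le b$. It carries $a$ units. If $a<b$, only one arc of $P_1$ is saturated, so the second path reverses no arc of $P_1$. This path has one capacitated arc, carries $b-a$ units, and is never reversed.

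In either case both capacitated arcs are now saturated and the flow value is $b$. Each arc of the next path is uncapacitated or reverses an arc of $P_1$, so that path carries at least $a$ units. The value is then at least $a+b$, which bounds the maximum flow value. ∎

## 4. A Bad Network with $O(n)$ Capacitated Arcs

Fix integers $k\ge2$ and $1\le h\le k$. We construct a network $G_0$ from a core and two chains. The use of chains to drive flow back and forth through a core is Zadeh's idea. Here, however, the dense part of the core is uncapacitated.

The **core** has **rows** $R_1,\dots,R_k$, **columns** $C_1,\dots,C_h$ and $C'_1,\dots,C'_h$, and four **ports** $Z,X,Y,Y'$. Its arcs are:

- $(Z,R_i)$, of length 4;
- $(R_i,X)$, of capacity 1;
- $(R_i,C_j)$ and $(R_i,C'_j)$, of length 1, for all $i,j$;
- $(C_j,Y)$ and $(C'_j,Y')$, of capacity $k$;
- **links** of length 2, in both directions, between consecutive rows, consecutive $C_j$, and consecutive $C'_j$.

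Contracting each of the three linked groups to a node, and merging parallel arcs, gives a tree. A path between ports is **direct** if it follows the tree path and uses no link. Direct paths have length at most 8. They are shorter than all other core paths with the same ends.

A **task** $(I,J,\varphi)$ asks for $\varphi$ units to be sent from port $I$ to port $J$. We use the following sequence of tasks.

1. Repeat $k$ times: $(Z,X,k)$, $(X,Z,k)$.
2. Repeat $h$ times: $(Z,X,k)$, $(X,Y,k)$.
3. Repeat $k$ times: $(Y,Y',kh)$, $(Y',Y,kh)$.

For the $i$-th task $(I,J,\varphi)$, add nodes $s_i,t_i$ and arcs $(s_i,I)$ and $(J,t_i)$ of capacity $\varphi$. Join consecutive $s_i$, and consecutive $t_i$, by arcs of length 10 in both directions. Finally, add $(s,s_1)$ of length 1 and $(t_1,t)$ of length 2. The expanded network has $\Theta(k)$ nodes and $\Theta(kh)$ arcs.

**Lemma 1.** (a) Every run on $G_0$ has at least $2k^2$ augmentations. (b) If all rows list the columns in the same order, the lexicographic run has at least $2k^2h$ augmentations of length at least $k$.

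**Proof.** Call task $i=(I,J,\varphi)$ *current* if the arcs of earlier tasks are saturated, those of later tasks are empty, and its own two arcs carry the same amount, less than $\varphi$. Suppose task $i$ is current and a direct residual path from $I$ to $J$ exists. We claim that the shortest augmenting paths are exactly those that follow $s,s_1,\dots,s_i$, then a direct path from $I$ to $J$, and then $t_i,\dots,t_1,t$.

An augmenting path first leaves the source chain by the arc of a task $i'\ge i$. It last enters the sink chain by the arc of a task $i''\ge i$. If either inequality is strict, the path pays an extra length of at least 10, which exceeds the length of a direct path. So a shortest path has $i'=i''=i$, and its middle part has length at most 8. Each chain node is adjacent to only one core node, so a visit to a chain during the middle part would use an arc of length 10. This proves the claim.

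In block 1, the task $(Z,X,k)$ uses the $k$ paths $Z,R_i,X$, each for one unit. The next task uses their reversals and returns the core to zero flow. This gives (a).

For (b), consider a task $(X,Y,k)$ in block 2. One unit passes through each row, and each row sends it to the first column $C_j$ whose arc to $Y$ is unsaturated. The rows agree on this column, and their $k$ units fill it exactly. Hence after block 2 every arc $(R_i,C_j)$ carries one unit.

The direct paths of a task $(Y,Y',kh)$ have the form $Y,C_j,R_i,C'_l,Y'$. Each carries one unit, since it cancels the flow on $(R_i,C_j)$. Node $Y$ keeps choosing the same column $C_j$ until that column is empty. During these $k$ augmentations each row is visited once, and all rows choose the same column $C'_l$, which they fill exactly. The task therefore takes $kh$ augmentations and leaves one unit on every arc $(R_i,C'_l)$. The next task is symmetric. Block 3 thus has $2k^2h$ augmentations, each of which passes at least $2k$ chain nodes. ∎

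A **ladder** is a list of arcs $e_j=(v_j,w_j)$, $1\le j\le q$, with a common finite capacity and the following properties.

**L1.** No $e_j$ lies on a directed cycle.

**L2.** For each $j<q$, the nodes $v_j$ and $v_{j+1}$ are joined in both directions by uncapacitated paths of length at most 20, possibly zero. So are $w_j$ and $w_{j+1}$.

The capacitated arcs of $G_0$ form 15 ladders. Three lie in the core, and each of the six tasks displayed above gives one ladder on each chain. Every ladder has arc capacity $1$, $k$ or $kh$, and total capacity at most $k^2h$.

## 5. Replacing Capacities by Flows

An arc $(v,w)$ of capacity $c$ behaves like three uncapacitated arcs
$$v\longrightarrow a\longleftarrow b\longrightarrow w$$
in which $(b,a)$ initially carries $c$ units. This is a form of the standard transformation for removing capacities (Ahuja, Magnanti and Orlin 1993, Section 2.4). We need the algorithm itself to deliver those $c$ units, by routes that do not serve as shortcuts afterwards.

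Let $e_j=(v_j,w_j)$, $1\le j\le q$, be capacitated arcs of a network $G$, and let $N=|G|$. Let $\Pi$ be a disjoint network with source $s'$ and sink $t'$. Suppose $\Pi$ contains node-disjoint uncapacitated arcs $(b_j,a_j)$ of length 1, called **tokens**, which avoid $s'$ and $t'$.

Form $G'$, with source $s'$ and sink $t'$, from the union of $G$ and $\Pi$ as follows. Replace each $e_j$ by arcs $(v_j,a_j)$ and $(b_j,w_j)$ of length 1. Add an **entry arc** $(s',s)$ and an **exit arc** $(t,t')$, both of length $|\Pi|$. We call $\Pi$ a **primer** for these arcs if two conditions hold.

**P1.** Every run on $G'$ begins with augmentations inside $\Pi$ that saturate all arcs of $\Pi$ at $s'$ and $t'$, and leave on each token $(b_j,a_j)$ a flow equal to the capacity of $e_j$.

**P2.** Delete $s'$, $t'$ and the token arcs from $\Pi$, and ignore directions. Then every path of length less than $N$ between distinct token ends goes from some $a_i$ to some $a_j$, or from some $b_i$ to some $b_j$. Moreover, its length exceeds $\delta_{ij}+3$, where $\delta_{ij}$ is the larger of the distances from $v_i$ to $v_j$ and from $w_i$ to $w_j$ along uncapacitated arcs of $G$.

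Condition P1 concerns only the start of a run, so it makes sense even if the flow value in $G'$ is unbounded.

The **lift** of a residual path of $G$ replaces $e_j$ by $v_j,a_j,b_j,w_j$, treats reverse arcs likewise, and adds the entry and exit arcs. The lift of a flow $x$ starts from the flow in P1 and routes $x$ in the same way. It puts $x(e_j)$ on $(v_j,a_j)$ and $(b_j,w_j)$, and subtracts $x(e_j)$ from the token.

**Lemma 2.** Let $\Pi$ be a primer, and let $G'$ carry the lift of a flow $x$ that has an augmenting path in $G$. Then the shortest augmenting paths of $G'$ are exactly the lifts of those of $G$, with the same capacities. This remains true if residual arcs of capacity below a threshold $\Delta$ are ignored in both networks.

**Proof.** Lifting preserves capacity and adds $2|\Pi|$ to the length. It therefore suffices to show that a shortest augmenting path $P$ of $G'$ is a lift.

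By P1, $P$ uses the entry and exit arcs. Its remaining part has length less than $N$. If $P$ uses no non-token arc of $\Pi$ in either direction, it is a lift. Otherwise let $Q$ be its first maximal subpath of such arcs, and let $\ell$ be the length of $P$ before $Q$. By P2, $Q$ goes from $a_i$ to $a_j$ or from $b_i$ to $b_j$, and has length greater than $\delta_{ij}+3$.

The last node of $G$ before $Q$ is $v_i$ or $w_i$. If it is $w_i$, then $P$ used the residual arc $(w_i,b_i)$. The residual arc $(a_i,v_i)$ has the same capacity $x(e_i)$, so the route $b_i,a_i,v_i$ is available. In either case $v_i$ is within distance $\ell+2$ of $s'$. Hence $a_j$ is within distance $\ell+\delta_{ij}+3$. If $Q$ starts at $b_i$, then also $w_j$ is within distance $\ell+\delta_{ij}+1$.

But either $Q$ ends at $a_j$, or it ends at $b_j$ and the next node is $a_j$ or $w_j$. So $P$ reaches one of these nodes by a route that is not shortest, a contradiction. ∎

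Thus every run on $G'$, after priming, performs the lift of a complete run on $G$. Two lifts first diverge at a node of $G$. Hence the lexicographic run on $G'$ performs the lexicographic run on $G$ for the inherited list order. We summarize these two properties by saying that $G'$ **emulates** $G$.

Our first primer replaces a whole ladder. It sends $c$ units through $q$ arcs in series, and then uses their reversals in parallel to measure out $q$ portions of size $c$.

**Lemma 3.** Let $e_1,\dots,e_q$ be a ladder of capacity $c$, let $g$ divide $c$, and let $B\ge qc$. There is a primer for the ladder with $O(N+g)$ nodes and arcs after expansion. Its capacitated arcs are two arcs of capacity $B$ and two bundles of $g$ arcs of capacity $c/g$, all at $s'$ or $t'$. The construction creates no directed cycle and preserves finiteness of the maximum flow value.

**Proof.** Put $M=N+28q$. The primer has four parts.

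| Part | Arcs |
|---|---|
| Line | a bundle from $s'$ to $b_1$; $(b_j,z_j)$ of length 1; $(z_j,b_{j+1})$ of length 27; a bundle from $z_q$ to $t'$ |
| Feeder | $(s',y)$ of capacity $B$; $(y,f_1)$ of length $M$; $(f_j,f_{j+1})$ of length 24; $(f_j,z_j)$ of length 1 |
| Collector | the tokens $(b_j,a_j)$; $(a_j,a_{j+1})$ of length 24; $(a_q,y')$ of length $M$; $(y',t')$ of capacity $B$ |
| Overflow | $(y,y')$ of length $2M+24(q-1)+4$ |

The size bound follows from $q\le N$. The primer is acyclic. A directed path leaving $G$ for some $a_j$ can continue only along the collector, whose last arc is capacitated. This proves the last sentence of the lemma.

We verify P1. The line has length $28q-21<M$. While flow is confined to the line, every augmenting path other than the line uses an arc of length at least $M$. So the first $g$ augmentations saturate both bundles and put $c$ units on the line.

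Paths through the entry or exit arc are longer than every simple path in $\Pi$. As long as flow is confined to $\Pi$, no other augmenting path can visit $G$. Such a visit would give a directed path from some $w_i$ to some $v_j$, which by L2 would contradict L1. The remaining candidates begin with $(s',y)$ and end with $(y',t')$. They use either the overflow arc or a path from $f_1$ to $a_q$ among the nodes $f_j,z_j,b_j,a_j$.

Assign these nodes the potentials
$$\pi(f_j)=24j,\quad \pi(z_j)=24j+1,\quad \pi(b_j)=24j+2,\quad \pi(a_j)=24j+3.$$
The length of a residual arc among them equals its increase in $\pi$ if it lies on one of the paths
$$Q_j:\quad f_1,\dots,f_j,\ z_j,\ b_j,\ a_j,\dots,a_q.$$
For every other residual arc the length exceeds the increase by at least 2. Indeed, $(z_j,b_{j+1})$ has length 27 and increase 25, and all remaining arcs decrease $\pi$.

The overflow route is longer by exactly 1 than a route through some $Q_j$. Hence the run next uses each $Q_j$ once. Each carries $c$ units, because it cancels the flow on $(b_j,z_j)$. If $B>qc$, the overflow route then carries $B-qc$ units. This proves P1.

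For P2, a path through $y$ or $y'$ has length at least $M\ge N$. Any other path stays among the $a_j$ or among the $f_j,z_j,b_j$. There, changing the index by one costs at least 24. For $i\ne j$ we have $24|i-j|>20|i-j|+3\ge\delta_{ij}+3$. ∎

Our second primer handles a few arcs in arbitrary positions, with two different capacities.

**Lemma 4.** Let $F_1$ and $F_2$ be disjoint sets of arcs of capacities $c_1$ and $c_2$ respectively, where $F_1$ may be empty. Suppose their union is listed as $e_1,\dots,e_q$ so that $w_i$ can reach $v_j$ in $G$ only if $j<i$. Let $g$ divide $c_1$. There is a primer for these arcs with $O(qN+g)$ nodes and arcs after expansion. Its capacitated arcs are one arc at $s'$ and one at $t'$, both of capacity $c_1+c_2$, and one bundle of $g$ arcs of capacity $c_1/g$.

Such a listing exists whenever none of the arcs lies on a directed cycle, since reachability is then a strict partial order on them.

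**Proof.** Take arcs $(s',y)$ and $(y',t')$ of capacity $c_1+c_2$. Give $y$ position 0, give $b_j$ position $2Nj$, give $a_j$ position $2Nj+1$, and give $y'$ position $L=2N(q+1)$.

For $r=1,2$, **track** $r$ is a directed path from $y$ to $y'$ through the tokens of $F_r$ in increasing order. Its non-token arcs are called **segments**. Each has length equal to the difference in the positions of its ends. Now lengthen the last segment of track 2 by 1. Choose any segment of track 1 and replace its first three units of length by the bundle.

Every segment has length at least $2N-1\ge N$, which gives P2.

For P1, suppose flow is confined to $\Pi$. The augmenting paths along tracks 1 and 2 have lengths $L+6$ and $L+7$. Paths through the entry or exit arc are longer. Any other path reverses an arc of a track, or passes through $G$ from some $b_i$ to some $a_j$ with $j<i$. Either move loses position, so the path has length at least $L+8$. The run therefore uses track 1 until the bundle is saturated with $c_1$ units. It then sends $c_2$ units along track 2, which saturates both end arcs. ∎

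## 6. Networks with Three Capacitated Arcs

We now remove the capacities of $G_0$ in three steps. Let $B=k^2h$.

**Step 1.** Apply Lemma 3, with this $B$, to the ladders one after another. Each application preserves the other ladders, and its two bundles are new ladders.

- For a ladder of capacity $kh$, take $g=h$, which gives bundles of capacity $k$.
- For a ladder of capacity $k$, take $g=k$, which gives bundles of capacity 1.
- For a ladder of capacity 1, take $g=1$, and leave the two resulting unit arcs alone.

At most seven applications are needed for each of the 15 original ladders. The result $G_1$ emulates $G_0$ and has finite maximum flow value. It has $\kappa=O(1)$ capacitated arcs, each of capacity 1 or $B$. Its maximum flow value is therefore at most $\kappa B$. No capacitated arc lies on a directed cycle.

**Step 2.** Let $\alpha=\kappa B+1$. Apply Lemma 4 to $G_1$ with $F_1=\emptyset$, $c_1=\kappa B$ and $g=\kappa$, and with $F_2$ the set of unit arcs. The capacity 1 now arises as the difference $\alpha-\kappa B$.

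Next, turn the first three units of length of the new entry arc into an arc of capacity $\alpha$. Since $\alpha$ exceeds the maximum flow value of $G_1$, this does not affect the emulation. Call the result $G_2$. All its finite capacities are $\alpha$ or $B$. Exactly two arcs leave its source, and both have capacity $\alpha$.

No capacitated arc of $G_2$ lies on a directed cycle. To see this, note that the source of any earlier network can be entered only along its entry arc, and its sink can be left only along its exit arc. Hence none of the successive sources and sinks lies on a cycle. Every capacitated arc meets one of these nodes, except those of the new bundle. The tail $y$ of that bundle can be entered only from the source.

**Step 3.** Apply Lemma 4 to $G_2$, with $F_1$ the arcs of capacity $\alpha$, with $F_2$ those of capacity $B$, and with $g=1$. List the two arcs leaving the source last, as $e_{q-1}$ and $e_q$. This is allowed because no arc enters the source. Place the one-arc bundle on the segment from $a_{q-1}$ to $b_q$. Call the result $G_3$.

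The network $G_3$ has exactly three capacitated arcs, of capacities $\alpha+B$, $\alpha$ and $\alpha+B$. Consider the set consisting of its source, the source of $G_2$, and the nodes $a_{q-1},a_q,y'$ of the last primer. Only the three capacitated arcs leave this set, so the maximum flow value is finite.

We made a bounded number of applications, each of which added $O(k)$ nodes and arcs. The arcs from rows to columns were never altered. With sorted lists, all rows therefore list the columns in the same order, whatever the numbering. Since $G_3$ emulates $G_0$, Lemma 1 gives our main result.

**Theorem 2.** For all $k\ge2$ and $1\le h\le k$, there is a network with $n=\Theta(k)$ nodes, $m=\Theta(kh)$ arcs, finite maximum flow value, and exactly three capacitated arcs, each of capacity $O(nm)$, with the following properties.

(a) Every run has $\Omega(n^2)$ augmentations.

(b) For every numbering of the nodes, the lexicographic run with sorted lists has $\Omega(nm)$ augmentations of length $\Omega(n)$. Each of the four algorithms in F2 therefore takes $\Omega(n^2m)$ time.

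The implied constants are absolute, and we have not tried to make them small. By Theorem 1, the number three cannot be reduced.

## 7. Application to the Scaling Algorithm

The scaling algorithm of Orlin and Ahuja uses the thresholds $\Delta=\lceil U/\beta^i\rceil$ for $i=0,1,\dots$, where $\beta=\lceil m/p\rceil$. In each iteration it applies DD1 or DD2, ignoring residual arcs of capacity below $\Delta$, and augments by the full capacity of each path.

The proof of their Theorem 5 bounds the residual capacity of a cut at the end of an iteration by $p\Delta$. This omits the reversals of uncapacitated arcs whose flow lies strictly between 0 and $\Delta$. We show that the omission can cost a factor of $n$.

**Theorem 3.** For all $k\ge2$ and $1\le h\le k$, there is a network with $n=\Theta(k)$, $m=\Theta(kh)$, $p=12$ and $U=\beta^3$ on which this scaling algorithm, with sorted lists, makes $\Omega(nm)$ augmentations in one iteration and takes $\Omega(n^2m)$ time. Here DD2 is initialized as in F2.

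**Proof.** Let $H$ be the network of Theorem 2, with source $s_H$ and sink $t_H$. Let $q=\gamma k$ for a large integer constant $\gamma$. Form $K_0$ by adding a new source $s$, a new sink $t$, and nodes $o_1,\dots,o_q$. Join consecutive $o_j$ in both directions by arcs of length 2, and add:

- $(s,o_j)$, of capacity $2\beta-1$;
- $(o_j,t)$, of capacity $\beta$;
- $(o_j,s_H)$, of length 1;
- $(t_H,t)$, of capacity $\beta^3$.

Apply Lemma 3 to the ladder of arcs $(o_j,t)$, obtaining $K_1$. Then apply it to the ladder of arcs $(s,o_j)$, obtaining $K_2$. In both applications take $g=1$ and $B=qc$, so that no overflow occurs. The network $K_2$ has $3+1+4+4=12$ capacitated arcs.

Its expanded graph does not depend on $\beta$, so we may set $\beta=\lceil m/12\rceil$. Since $m>24q$ and $m\ge2kh$, we have $\beta>2q$ and $\beta\ge kh/6$. Choose $\gamma$ so that $q(\beta-1)$ exceeds the sum of the finite capacities of $H$, which is $O(k^2h)$. Then $U=\beta^3$, and all other finite capacities are below $\beta^2$. The thresholds are $\beta^3,\beta^2,\beta,1$.

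Let $S$ consist of the sources of $K_0,K_1,K_2$ and the nodes $a_1,\dots,a_q,y'$ of the second primer. The arcs leaving $S$ are capacitated primer arcs. The arcs entering $S$ are the tokens and the overflow arc of the second primer. In particular, nothing happens at the first two thresholds.

At threshold $\beta$, every priming path has capacity at least $\beta$, and ignoring arcs only removes competing paths. By Lemmas 2 and 3, the algorithm performs both primings and then follows the shortest paths of $K_0$. These are the $q$ paths $s,o_j,t$, each of which carries $\beta$ units. Now all arcs leaving $S$ are saturated, each token entering $S$ carries $\beta-1$, and the overflow arc is empty. So the iteration ends.

At threshold 1, the shortest augmenting paths of $K_0$ go from $s$ through some $o_j$ and then along a shortest path of $H$. The arcs $(s,o_j)$ have total residual capacity $q(\beta-1)$, which exceeds the maximum flow value of $H$. If one of them limits an augmentation without the path in $H$ being saturated, that same path of $H$ is chosen again. This is because augmenting along a shortest path creates no new path of that length.

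By Lemma 2, the iteration therefore performs the whole lexicographic run of $H$, with some augmentations split into pieces. Theorem 2(b) completes the proof. ∎

The bound of Orlin and Ahuja can be restored by a small change, in the spirit of Gabow (1985). Use powers of $\beta$ as thresholds, and round each augmentation down to a multiple of $\Delta$. The bottleneck arc still falls below the threshold, and all flows remain multiples of $\Delta$. At the end of an iteration, only capacitated arcs then contribute to the residual capacity of the cut, which is at most $p\Delta$. The next iteration has at most $p\beta=O(m)$ augmentations, as their proof requires.

## 8. Application to Transportation Networks

A **transportation network** has uncapacitated arcs from suppliers to customers. In addition, an arc from the source to each supplier bounds its supply, and an arc from each customer to the sink bounds its demand.

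**Theorem 4.** For all $k\ge2$ and $1\le h\le k$, there is a transportation network with $n=\Theta(k)$ and $m=\Theta(kh)$, and a numbering of its nodes, such that the lexicographic run with sorted lists has $\Omega(nm)$ augmentations of length $\Omega(n)$.

**Proof.** Delete from $G_0$ the links and the arcs $(s_{i+1},s_i)$ and $(t_i,t_{i+1})$. Lengthen the arcs $(R_i,X)$ to 4. The proof of Lemma 1 is unaffected. Let $W$ be an integer exceeding the maximum flow value.

The expanded network is acyclic and bipartite. One side, the suppliers, contains $s$, the ports and the rows. The other side, the customers, contains $t$, the chain nodes and the columns. The arcs of length 1 all lead from suppliers to customers.

Reverse each expanded arc that leads from a customer to a supplier. Assign it a **load** equal to the capacity of the unexpanded arc containing it, or $W$ if that capacity is infinite. Make all arcs uncapacitated. Give $s$ supply $W$ and $t$ demand $W$. Give every other node a supply or demand equal to the sum of its incident loads, and attach a new source and sink.

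Number the customers in a topological order of the network before reversal, and number $s$ last among the suppliers. Each supplier then lists its loaded arcs before its other arcs to customers.

The first phase processes the suppliers in order. Every loaded arc has an end, created by the expansion, that meets no other loaded arc. By induction, each loaded arc therefore receives exactly its load. This exhausts all supplies and demands except those of $s$ and $t$.

From now on every augmenting path passes from $s$ to $t$. Consider an unexpanded arc of length at least 2 through which a further net amount $x$ has been sent. Its reversed pieces limit its forward residual capacity to the load minus $x$. Its other pieces limit its backward residual capacity to $x$. The amounts $W$ are never bottlenecks. The rest of the run is thus a lexicographic run on the modified $G_0$, and Lemma 1(b) applies. ∎

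## 9. Randomly Ordered Adjacency Lists

Lemma 1(b) relies on the rows agreeing about the order of the columns. We now show that some restriction on the order is necessary. Cheriyan and Hagerup (1995) introduced random adjacency lists for preflow algorithms, and Alon (1990) showed that fixed families of permutations can serve in their place. We adapt these ideas to augmenting paths.

**Theorem 5.** Fix a directed graph, its source and sink, and its set of $p$ capacitated arcs, so that the maximum flow value is finite. Order the adjacency lists independently and uniformly at random. With probability at least $1-n^{-n}$, the lexicographic run has at most $n(p+3n\log_2 n)$ augmentations for every choice of the finite capacities. DD1 then runs in $O(n^2p+n^3\log n)$ time.

**Proof.** Given a ranking of the nodes, call an uncapacitated arc $(i,j)$ a **record** if $j$ ranks before the heads of all earlier uncapacitated arcs in the list of $i$.

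Fix the ranking, and consider a list with $D$ uncapacitated arcs. The $l$-th of them is a record with probability $1/l$, and these events are independent. So the number $\rho$ of records in the list satisfies
$$\mathbb E\,2^{\rho}=\prod_{l=1}^{D}(1+1/l)=D+1\le n.$$
The lists are independent. By Markov's inequality, the total number of records exceeds $3n\log_2n$ with probability at most $n^{-2n}$. There are at most $n^n$ rankings. Hence, with probability at least $1-n^{-n}$, no ranking has more than $3n\log_2 n$ records. Assume this event.

Consider a phase, and let $d$ be the distance to $t$ at its start. Its augmenting paths are the residual $s$–$t$ paths along which $d$ falls by one at each step. The set of residual arcs on which $d$ falls by one only shrinks during the phase. Call a node *alive* while it can reach $t$ along such arcs. Rank the nodes by increasing $d$, breaking ties in favor of nodes that stay alive longer.

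Suppose a path of the phase uses an uncapacitated arc $(i,j)$, and let $(i,j')$ be an earlier uncapacitated arc in the list. Then $d(j')\ge d(i)-1=d(j)$. If equality holds, $j'$ is no longer alive, since otherwise its arc would have been preferred. So $j$ ranks before $j'$, and $(i,j)$ is a record. Each phase therefore uses at most $3n\log_2n$ distinct uncapacitated arcs.

Every augmentation saturates a residual arc. A capacitated arc and its reversal together are saturated at most once per phase, which accounts for at most $p$ augmentations in each phase. Any other augmentation cancels all the flow on an uncapacitated arc. Charge it to that arc and the last phase in which the arc was used. An arc and its reversal are never used in the same phase, so no pair is charged twice. There are fewer than $n$ phases, which gives the bound on augmentations. The time bound follows from F2. ∎

## 10. Summary and Conclusions

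The worst case number of shortest augmentations is at most three with two capacitated arcs, and $\Theta(nm)$ with three. The $O(n^2m)$ bounds for DD1 and DD2 therefore admit no improvement in terms of $p$ for $p\ge3$ when the list order is arbitrary. They are also tight for uncapacitated transportation networks. The scaling bound $O(nm\log_\beta U)$ holds when augmentations are rounded, and can fail by a factor of $n$ when they are not.

For $3\le p=O(n)$, shuffling the lists lowers the worst case on dense networks from $\Theta(n^3)$ augmentations to $O(n^2\log n)$ with high probability. By Theorem 2(a), no tie-breaking rule achieves $o(n^2)$. We leave open whether the logarithm is necessary, and whether the unrounded scaling algorithm can exceed its stated bound on transportation networks.
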